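# Exact consumer surplus with endogenous prices: minimax rates without instruments under a rank condition on Engel curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact consumer surplus in a nonparametric system of $d\ge2$ demands whose prices may all be endogenous. Structural demand has a symmetric Slutsky matrix, and the additive error is mean independent of income given prices and controls. If income effects vary with income in at least two directions, demand and surplus are identified without any instrument. When demand and the endogeneity bias have Hölder smoothness $s$ above an explicit threshold, and under regularity conditions, the minimax rates are $n^{-s/(2s+d+2)}$ for demand at a point and $n^{-(s+1)/(2s+d+2)}$ for the surplus. In designs where income and controls are independent of prices and instruments, valid instruments with a smooth first stage do not improve these rates. The rank condition is locally necessary. For a smooth demand of lower constant rank, identification without instruments fails on small price sets. On such sets, and in the same designs, an infinitely smooth first stage gives no polynomial rate for almost every price change.

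**Keywords:** Exact consumer surplus, endogeneity, Slutsky symmetry, inverse problem, minimax rate

**JEL classifications:** Primary C14; secondary C30, D12

## 1 Introduction

This paper asks how accurately the welfare effect of a price change can be measured when prices are endogenous. The measure we consider is the exact consumer surplus of Hausman (1981). Let $g(p,y)\in\mathbb R^d$ be the demand for $d$ goods other than the numeraire, at prices $p$ and income $y$. For a consumer with income $y^1$ at prices $p^1$, the surplus solves

$$\nabla S(p)=-g\big(p,y^1-S(p)\big),\qquad S(p^1)=0. \tag{1.1}$$

Quantities are observed with an error, $Q=g(P,Y)+U$. Hausman and Newey (1995) estimate $g$ by regression and then solve (1.1). Vanhems (2010) treats one good whose price is endogenous while income is exogenous. She estimates $g$ by the instrumental method of Hall and Horowitz (2005), and argues that the differential equation makes the surplus converge faster than demand. Chen and Christensen (2018) provide pointwise and uniform inference for the sieve version of this procedure. Chen and Gao (2025) study minimax rates for integrals over curves and other submanifolds, including lower bounds for instrumental regression.

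The instrumental approach needs instruments that are complete for all prices (Newey and Powell (2003)). It also leads to an ill-posed problem, with logarithmic rates for demand when the first stage is very smooth (Chen and Reiss (2011)). Within-market data reduce the number of instruments required in the model of Berry and Haile (2024), but instruments for prices are still used.

We show that with several goods, equation (1.1) can remove both difficulties. It has a solution through every initial point only if the Slutsky matrix of $g$ is symmetric, so symmetry is maintained whenever the surplus is treated as a function of the price vector. Suppose that $E(U|P,Y)$ depends on prices in an unknown way, but not on income. Regression then recovers $g$ up to an additive function of prices. Because the Slutsky matrix is nonlinear in $g$, this function creates an asymmetry that varies with income, and it can be read off from that variation.

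Let $r(p)$ be the number of directions in which the income effect $\partial_y g(p,y)$ varies with $y$. Our results are as follows.

- If $r\ge2$, demand is given by an explicit formula in the regression function. For smooth demands with locally constant $r\le1$, we describe all observationally equivalent demands locally (Theorem 3.1).
- Under a uniform version of $r\ge2$ and the smoothness and design conditions of Section 4.1, demand at a point can be estimated at rate $h_n^s$ and the surplus at rate $h_n^{s+1}$, where $h_n=n^{-1/(2s+d+2)}$. No instrument is used. With more smoothness, smooth averages of the surplus are estimated at rate $n^{-1/2}$ (Theorem 4.1).
- The first two rates are minimax. They cannot be improved by valid instruments with a smooth first stage, in designs where income and controls are independent of prices and instruments (Theorem 4.2).
- In those designs, if the first stage is infinitely smooth and demand has the low-rank form of Theorem 3.1, no polynomial rate is possible for almost every price change (Theorem 4.3).

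In this setting, therefore, the shape of the Engel curves decides whether the surplus can be estimated at a polynomial rate. Under the rank condition, solving the differential equation gains exactly one derivative.

Several ingredients have precedents. The algebra behind Theorem 3.1 is close to that of Blundell, Browning and Crawford (2003), who show that unrestricted additive demographic shifts and symmetry force budget shares to be linear in log income. Brown and Walker (1989) give a related result for additive errors. Our rank is a variant of that of Gorman (1981) and Lewbel (1991). Frisch (1959) derives price elasticities from income elasticities under additive preferences. Hamilton (2001) and Atkin, Faber, Fally and Gonzalez-Navarro (2024) infer welfare from shifts of Engel curves under restrictions on preferences. Abaluck and Adams-Prassl (2021) use asymmetries of demand to identify inattention, and Haag, Hoderlein and Pendakur (2009) test and impose symmetry nonparametrically. Our estimator is a one-step correction with sample splitting, a device used for example by Schick (1986). To our knowledge, the optimal rates under price endogeneity, and the dichotomy between Theorems 4.1 and 4.3, are new.

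Section 2 specifies the model. Section 3 treats identification and constructs the estimators. Section 4 gives the rates, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Model specification

Prices lie in a compact box $\mathcal P\subset\mathbb R^d$, with $d\ge2$, and income lies in a compact interval $\mathcal Y$. Put $\mathcal D=\mathcal P\times\mathcal Y$. The symbols $\partial_i$ and $\nabla$ refer to prices, and $f_y=\partial_yf$. The norm $\|\cdot\|_{C^s}$ is the usual Hölder norm, based on derivatives of order less than $s$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are Lebesgue norms.

### 2.1 The regression equation

We observe $(Q,P,Y,X)$, where $X\in[0,1]^q$ is a vector of controls and $q=0$ is allowed. The model is

$$Q=g(P,Y)+U,\qquad E(U|P,Y,X)=b(P,X), \tag{2.1}$$

with $g$ and $b$ unknown. When the regressors have full support, the data determine

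$$m(p,y)=\int E(Q|P=p,Y=y,X=x)\,dx=g(p,y)+\bar b(p),\qquad \bar b(p)=\int b(p,x)\,dx. \tag{2.2}$$

Condition (2.1) and the instrumental condition $E(U|W,Y,X)=0$ are not nested. Both hold if $(Y,X)$ is independent of $(P,W,U)$ and $E(U|W)=0$.

**Remark 2.1.** We do not require $E(U)=0$, so the model covers market fixed effects. Suppose two households are sampled in each market, with $Q_j=g(P,Y_j)+\xi+\epsilon_j$ and $E(\epsilon_j|P,Y_1,Y_2)=0$. Then $Q_1-Q_2$ satisfies (2.1) with $Y=Y_1$, $X$ a rescaling of $Y_2$, and $b(P,X)=-g(P,Y_2)$. The market shock $\xi$ is unrestricted.

### 2.2 The differential equation

For vectors $a,a'$ write $a\wedge a'=aa'^\top-a'a^\top$. For $f:\mathcal D\to\mathbb R^d$ write $(\operatorname{curl}f)_{ij}=\partial_if_j-\partial_jf_i$. The Slutsky matrix of $f$ has entries $\partial_jf_i+f_j\partial_yf_i$. It is symmetric exactly when

$$\mathsf A[f]:=\operatorname{curl}f+f\wedge f_y=0.$$

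We then call $f$ *symmetric*. We assume throughout that $g$ is symmetric.

Fix distinct interior prices $p^0,p^1$ and an interior income $y^1$. Suppose that $g$ is continuously differentiable and $|g|\le M_0$, where

$$M_0\operatorname{diam}(\mathcal P)<\operatorname{dist}(y^1,\partial\mathcal Y). \tag{2.3}$$

By the classical integrability theorem (Hurwicz and Uzawa (1971)), there is a unique $e:\mathcal P\to\mathcal Y$ such that

$$\nabla e(p)=g(p,e(p)),\qquad e(p^1)=y^1. \tag{2.4}$$

To see this, solve $\partial_tz=(p-p^1)\cdot g(p^1+t(p-p^1),z)$ from $z=y^1$ at $t=0$. By (2.3), the solution stays in $\mathcal Y$ up to $t=1$. By symmetry, $\nabla z-t\,g(p^1+t(p-p^1),z)$ solves a homogeneous linear equation in $t$ with initial value zero, so it vanishes. Take $e=z|_{t=1}$.

Our parameter of interest is $S=S(p^0)=y^1-e(p^0)$.

We also consider an average. Put $v=p^0-p^1$, and let $z_t(p,y)$ solve $\partial_tz_t=v\cdot g(p+tv,z_t)$ with $z_0=y$. Let $\omega$ be a known, continuously differentiable density with compact support in

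$$\mathcal O=\{(p,y)\in\mathcal D:\ p,\ p+v\in\operatorname{int}\mathcal P,\ \operatorname{dist}(y,\partial\mathcal Y)>M_0|v|\}.$$

The average surplus is $\bar S=\iint\{y-z_1(p,y)\}\,\omega(p,y)\,dp\,dy$.

### 2.3 Link with inverse problems

An instrument recovers $\bar b$ by inverting a conditional expectation operator, which may lose arbitrarily many derivatives. We use another operator. For symmetric $g$ and any differentiable function $\beta$ of prices alone,

$$\mathsf A[g+\beta]=\operatorname{curl}\beta+\beta\wedge g_y. \tag{2.5}$$

For $\beta=\bar b$, the left side is $\mathsf A[m]$ and $g_y=m_y$, so both are determined by the data. The term $\operatorname{curl}\bar b$ does not depend on income. Comparing incomes removes it and leaves a finite linear system for $\bar b(p)$ at each price.

## 3 Identification and estimation

### 3.1 Identification of consumer demand

Fix a $C^\infty$ probability density $\rho$ on $\mathbb R$ that is positive inside $\mathcal Y$ and zero elsewhere. Define

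$$\kappa_g(p,y)=g_y(p,y)-\int g_y(p,y')\rho(y')\,dy',\qquad \Sigma_g(p)=\int\kappa_g\kappa_g^\top\rho\,dy,\qquad J_g=(\operatorname{tr}\Sigma_g)I-\Sigma_g .$$

Let $r(p)=\operatorname{rank}\Sigma_g(p)$. This is the dimension of the span of the vectors $g_y(p,y)-g_y(p,y')$. All these objects are unchanged when $g$ is replaced by $m$. In particular, $r$ is identified.

**THEOREM 3.1.** *Let $g$ be symmetric, and let $g$ and $\bar b$ be continuously differentiable.*

*(i) The matrix $J_g(p)$ is invertible if and only if $r(p)\ge2$. In that case*

$$g(p,y)=m(p,y)-J_m(p)^{-1}\int\mathsf A[m](p,y')\,\kappa_m(p,y')\,\rho(y')\,dy'. \tag{3.1}$$

*(ii) Let $g$ be $C^\infty$, and let $r$ be constant and at most one near an interior price. On some neighborhood $B$ of that price there are smooth functions $\lambda(p)>0$, $\pi(p)$ and $\sigma(p,y)$, with $\nabla\pi\ne0$, such that*

$$g_y=\nabla\log\lambda+\sigma\nabla\pi. \tag{3.2}$$

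*Let $\beta$ be continuously differentiable on $B$.*

- *If $r=0$, one can take $\sigma=0$, and $g+\beta$ is symmetric if and only if $\beta=\lambda\nabla\phi$ for some function $\phi$ of prices.*
- *If $r=1$, then $g+\beta$ is symmetric if and only if $\beta=\lambda\nabla\phi$ with $\phi$ a function of the single index $\pi$.*

The pairs $(g,U)$ and $(g+\beta,U-\beta(P))$ generate the same data. In case (ii), data with prices in $B$ therefore leave an infinite-dimensional set of symmetric demands. Imposing $E(U)=0$ removes at most $d$ dimensions.

Utility maximization is compatible with $r\ge2$. Consider the local expenditure function

$$u+a(p)+(p-p^*)^\top\Gamma(u),$$

where $u$ is utility, $a$ and $\Gamma$ are smooth, $a(p^*)=0$, and $\nabla^2a$ is negative definite. Near $p^*$ it defines a demand with Slutsky matrix $\nabla^2a$. Its Engel curve at $p^*$ is $\nabla a(p^*)+\Gamma(y)$, which is arbitrary. Any nonzero multiple of $\Gamma(y)=(y^2,y^3,0,\dots,0)^\top$ gives $r\ge2$ near $p^*$.

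Equations (2.1) and (2.4) keep their form when $Q$, $P$, $Y$ and $e$ denote budget shares, log prices, log income and log expenditure. In that version, the system of Deaton and Muellbauer (1980) has $r=0$, and the quadratic system of Banks, Blundell and Lewbel (1997) has $r\le1$. The higher-order Engel curves of Lewbel and Pendakur (2009) allow $r\ge2$.

### 3.2 Estimation of consumer demand

Fix $s>2$ and $M>0$, and let

$$\mathcal G=\{g:\ \mathsf A[g]=0,\ \ \|g\|_{C^s}\le M,\ \ |g|\le M_0,\ \ J_g\ge I/M\text{ on }\mathcal P\}.$$

#### 3.2.1 Preliminary estimators

Split the sample into two halves. For half $j$, divide each side of $\mathcal D\times[0,1]^q$ into $1/k_j$ equal intervals. On each resulting cell, regress $Q$ on all monomials of degree less than $s$, using a generalized inverse if needed. Integrate the fitted function over $x$ to obtain $\widehat m_j(p,y)$.

Choose $\tilde g\in\mathcal G$ and $\tilde b:\mathcal P\to\mathbb R^d$, with $\|\tilde b\|_{C^s}\le M$, so that $\|\tilde g+\tilde b-\widehat m_1\|_\infty$ is within $1/n$ of its infimum. Taking the first such pair in a fixed countable dense set makes the choice measurable. A tilde marks any object computed from $\tilde g$.

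#### 3.2.2 The correction

Let $\nu$ be an $\mathbb R^d$-valued measure on $\mathcal D$. Suppose that its marginal on prices has a continuously differentiable density $G$ with compact support inside $\mathcal P$. Define

$$\Lambda=\rho\,(\tilde J^{-1}G)\wedge\tilde\kappa,\qquad (\ell_G)_i=\sum_{j=1}^d\big\{\partial_j\Lambda_{ij}+\Lambda_{ij}\,\partial_y\tilde g_j+\partial_y(\Lambda_{ij}\tilde g_j)\big\}. \tag{3.3}$$

We estimate $\int(g-\tilde g)\cdot d\nu$ by

$$\widehat L(\nu)=\int(\widehat m_2-\tilde g)\cdot d\nu-\iint(\widehat m_2-\tilde g)\cdot\ell_G\,dp\,dy. \tag{3.4}$$

The weight $\ell_G$ integrates over income to $G$, so the bias $\bar b$ cancels exactly. It is also orthogonal, to first order, to the difference between $\tilde g$ and any other symmetric demand.

For $\varphi:\mathcal P\to\mathcal Y$, define $\nu[G,\varphi]$ by $\int u\cdot d\nu[G,\varphi]=\int u(p,\varphi(p))\cdot G(p)\,dp$. Let $K$ be a $C^\infty$ kernel supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of all orders from $1$ to $2s+1$. Put $K_h=h^{-d}K(\cdot/h)$. With $\iota_i$ the $i$th unit vector, the demand estimator is

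$$\widehat g_i(p^0,y)=\tilde g_i(p^0,y)+\widehat L\big(\nu[K_h(\cdot-p^0)\iota_i,\ y]\big). \tag{3.5}$$

### 3.3 Estimation of exact consumer surplus

The weight (3.3) differentiates $G$, so it cannot be applied to an integral along one price path. We spread the path over a region instead. Fix $h_0>0$ smaller than the distance from the segment $[p^0,p^1]$ to $\partial\mathcal P$. For $h<h_0$, set

$$H(p)=p\int_h^{h_0}K_t(p)\frac{dt}{t},\qquad F(p)=H(p-p^1)-H(p-p^0)+v\int_0^1K_{h_0}(p-p^1-tv)\,dt .$$

Since $\operatorname{div}(pK_t(p))=-t\,\partial_tK_t(p)$, we have $\operatorname{div}H=K_h-K_{h_0}$. It follows that

$$\operatorname{div}F=K_h(\cdot-p^1)-K_h(\cdot-p^0). \tag{3.6}$$

The curl of $p\mapsto\tilde g_y(p,\tilde e(p))$ is $\partial_y\mathsf A[\tilde g](p,\tilde e(p))=0$. We can therefore define $\tilde\mu>0$ by

$$\nabla\log\tilde\mu(p)=-\tilde g_y(p,\tilde e(p)),\qquad\tilde\mu(p^0)=1 .$$

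The surplus estimator is

$$\widehat S=y^1-\tilde e(p^0)-\widehat L\big(\nu[\tilde\mu F,\tilde e]\big). \tag{3.7}$$

It uses all $d$ demands, even when only one price changes.

For the average surplus, define $\bar\nu$ by

$$\int u\cdot d\bar\nu=\int_0^1\!\!\iint\omega\,\frac{\partial_y\tilde z_1}{\partial_y\tilde z_t}\;v\cdot u(p+tv,\tilde z_t)\,dp\,dy\,dt,$$

and put $\widehat{\bar S}=\iint(y-\tilde z_1)\,\omega\,dp\,dy-\widehat L(\bar\nu)$.

Finally, each $\widehat g_i$ is truncated to $[-M_0,M_0]$. The two surplus estimators are truncated in absolute value at the length of $\mathcal Y$.

## 4 Asymptotic behavior and optimality

### 4.1 Assumptions

Put $\bar d=d+1+q$ and

$$\tau=\frac{s+1}{2s+d+2}.$$

- **[A1]** The $n$ observations are independent and identically distributed, and satisfy (2.1) with $\|b\|_{C^s}\le M$. The density of $(P,Y,X)$ on $\mathcal D\times[0,1]^q$ lies between $1/M$ and $M$. Moreover, $E\{\exp(|U-b(P,X)|^2/M^2)\,|\,P,Y,X\}\le2$.
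- **[A2]** $g\in\mathcal G$.
- **[A3]** The prices $p^0\ne p^1$ are interior, and (2.3) holds.
- **[A4]** $s>2$ and $\tau<\min\{s/\bar d,\ (2s-2)/(2s+\bar d)\}$.
- **[A5]** $h=n^{-1/(2s+d+2)}$, $k_1\asymp(\log n/n)^{1/(2s+\bar d)}$ and $k_2\asymp n^{-\gamma}$, where $\tau/s<\gamma<\min\{1/\bar d,\ 2/(2s+d+2)\}$.

The last assumption is used only for lower bounds. It gives the statistician an additional observed variable $W$, of any dimension.

- **[A6]** $E(U|W,Y,X)=0$, and $(P,W)$ is independent of $(Y,X)$. The density $f(p|w)$ of $P$ given $W$ satisfies $\sup_w\|f(\cdot|w)\|_{C^s}<\infty$.

**Remark 4.1.**

- Under [A4], the interval for $\gamma$ is not empty. Without controls, [A4] holds for every $s\ge3$ when $d\le19$. It always holds when $s>2+\bar d/2$.
- Assumption [A1] requires no smoothness of the density, and allows prices and income to be dependent.
- Assumption [A6] allows complete instruments. An example is $f(p|w)\propto\exp(-|p-w|^2/2)$ on $\mathcal P$, with $W$ uniform on a box in $\mathbb R^d$.

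### 4.2 Theoretical properties

**THEOREM 4.1.** *Under [A3]–[A5], there is a constant $C$ such that, for all large $n$ and every distribution satisfying [A1] and [A2],*

$$E|\widehat S-S|\le Cn^{-\frac{s+1}{2s+d+2}},\qquad \sup_{y\in\mathcal Y}E|\widehat g(p^0,y)-g(p^0,y)|\le Cn^{-\frac{s}{2s+d+2}}.$$

*If $s>2+\bar d/2$ and $\gamma$ is instead chosen in $[1/(2s),1/\bar d)$, then $E|\widehat{\bar S}-\bar S|\le Cn^{-1/2}$.*

For the lower bounds, fix $s>2$ and $y\in\mathcal Y$. Fix also any law of $(P,Y,X,W)$ that meets the requirements of [A1] and [A6]. For a set $\mathcal H$ of demands, let

$$R_n^S(\mathcal H)=\inf_T\sup E|T-S|,\qquad R_n^g(\mathcal H)=\inf_T\sup E|T-g(p^0,y)|.$$

The suprema are over distributions with this design that satisfy [A1], [A6] and $g\in\mathcal H$. The infima are over all estimators, which may use the instruments and the law of the design.

Call $g_0$ a *reference demand* if it is $C^\infty$ and symmetric on a neighborhood of $\mathcal D$, and satisfies $\|g_0\|_{C^s}<M$ and $|g_0|<M_0$ on $\mathcal D$.

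**THEOREM 4.2.** *Assume [A3], and suppose that some reference demand $g_0$ has $J_{g_0}>I/M$ on $\mathcal P$. Then, for some $c>0$ and all large $n$,*

$$R_n^S(\mathcal G)\ge cn^{-\frac{s+1}{2s+d+2}},\qquad R_n^g(\mathcal G)\ge cn^{-\frac{s}{2s+d+2}}.$$

*The same holds if $\mathcal G$ is intersected with any $C^1$ neighborhood of $g_0$.*

**THEOREM 4.3.** *Assume [A3]. Let $g_0$ be a reference demand of the form (3.2) on $\mathcal D$, with $\lambda>0$ and $\pi$ smooth near $\mathcal P$ and $\nabla\pi\ne0$. Suppose that $f(\cdot|w)$ is $C^\infty$, with each derivative bounded uniformly in $w$. Let*

$$\mathcal H_0=\{g:\ \mathsf A[g]=0,\ \|g\|_{C^s}\le M,\ |g|\le M_0,\ g_y=\partial_yg_0\}.$$

*Then, for almost every $p^0$ and every $\alpha>0$,*

$$n^\alpha R_n^S(\mathcal H_0)\to\infty,\qquad n^\alpha R_n^g(\mathcal H_0)\to\infty.$$

We add some comments on these results.

- Taking $W$ constant and the design uniform in Theorem 4.2 shows that the first two rates of Theorem 4.1 are minimax, with no logarithmic gap. The example in Section 3.1 supplies $g_0$ when $\mathcal P$ is small and $M$ is large. Negative definiteness of the Slutsky matrix is an open condition in $C^1$, so imposing it does not change the rates.
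- With exogenous prices, the pointwise rate of unrestricted regression is $n^{-s/(2s+d+1)}$ (Stone (1980)). Our rate for demand is that of a regression with one more variable, however many prices are endogenous.
- The integral of an unrestricted regression in $d+1$ variables along a known curve has minimax rate $n^{-s/(2s+d)}$ (Chen and Gao (2025)). The rate for $S$ is faster, although prices are endogenous. Symmetry makes it possible to average over paths.
- Theorem 4.3 holds even though income effects are known and the instrument may be complete. By Theorem 3.1, its condition on the form of demand holds on small boxes wherever a smooth demand has locally constant rank at most one.

## 5 Concluding remarks

Under the rank condition, the integrability of the surplus equation identifies demand with endogenous prices and gives polynomial minimax rates. The identifying assumptions are substantive, and three points deserve emphasis.

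First, the method needs at least two goods besides the numeraire. It does not improve on instruments in the one-good model of Vanhems (2010), where symmetry has no content.

Second, symmetry is imposed on $g$ itself. It need not hold for the mean demand of a heterogeneous rational population (Lewbel (2001)). The method would mistake such an asymmetry for endogeneity.

Third, additivity of the error matters. Suppose instead that a market taste shock $\xi$ translates the indifference map, so that the observed Engel curve is $y\mapsto\xi+g(p,y-p^\top\xi)$. Consider two descriptions of the data whose shocks differ by a continuously differentiable $\beta(p)$. Their demands satisfy $g^*(p,y+a(p))=g(p,y)+\beta(p)$, with $a=p^\top\beta$. Hence

$$\mathsf A[g^*](p,y+a(p))=\operatorname{curl}\beta+(\beta-\nabla a)\wedge g_y .$$

If $r\ge2$, the argument for (3.1) gives $\beta=\nabla a$, so $a$ is homogeneous of degree one. For consumers observed at $p$, the two expenditure functions then differ at $p'$ by $a(p')-p'^\top\nabla a(p)$. The descriptions agree on the surplus from proportional price changes, and on differences in surplus across incomes. They need not agree on the surplus in general.

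On the statistical side, our estimators use $s$ and $M$, and the preliminary fit is a nonconvex problem. We do not treat adaptation, computation or confidence intervals.

## A Proofs

Below, $C$ and $c$ are positive constants that do not depend on $n$. In Section A.2 they are also uniform over the distributions satisfying [A1] and [A2].

### A.1 Proof of Theorem 3.1

**Part (i).** The smallest eigenvalue of $J_g$ is the sum of all eigenvalues of $\Sigma_g$ except the largest. It is positive exactly when $r\ge2$.

We have $\int\kappa_g\rho\,dy=0$ and $\int g_y\kappa_g^\top\rho\,dy=\Sigma_g$. For any differentiable $\beta(p)$, it follows that

$$\int(\operatorname{curl}\beta+\beta\wedge g_y)\,\kappa_g\,\rho\,dy=\int\big(\beta\,g_y^\top\kappa_g-g_y\kappa_g^\top\beta\big)\rho\,dy=J_g\beta. \tag{A.1}$$

Taking $\beta=\bar b$ and using (2.5) gives (3.1).

**Part (ii).** If $r=0$, write $g=a_0(p)+ya_1(p)$. The coefficient of $y$ in $\mathsf A[g]$ is $\operatorname{curl}a_1$, which must vanish. Thus $a_1=\nabla\log\lambda$ on a ball $B$. This is (3.2) with $\sigma=0$ and $\pi(p)=p_1$.

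If $r=1$, choose $y',y''$ such that $a_2=g_y(\cdot,y')-g_y(\cdot,y'')$ does not vanish near the given price. Put $a_1=g_y(\cdot,y'')$ and $a_0=g(\cdot,y'')-y''a_1$. Then

$$g=a_0+ya_1+R(p,y)\,a_2,$$

where $R$ is a smooth scalar function. It is not affine in $y$, because $R_y(p,y')=1$ and $R_y(p,y'')=0$. For vectors $\xi_1,\xi_2$ orthogonal to $a_2(p)$,

$$0=\xi_1^\top\mathsf A[g]\,\xi_2=\xi_1^\top\big(\operatorname{curl}a_0+a_0\wedge a_1+y\operatorname{curl}a_1+R\operatorname{curl}a_2\big)\xi_2 .$$

The functions $1$, $y$ and $R(p,\cdot)$ are linearly independent. Therefore

$$\xi_1^\top(\operatorname{curl}a_2)\xi_2=0,\qquad \xi_1^\top(\operatorname{curl}a_1)\xi_2=0 .$$

By the first identity and the Frobenius theorem, $a_2$ is locally a nonzero multiple of $\nabla\pi$ for a smooth $\pi$. Let $B$ be a cube in local coordinates whose first coordinate is $\pi$.

By the second identity, the form $a_1\cdot dp$ is closed on each level set of $\pi$. Integrating it within each level set of the cube, starting from the center of that level set, gives a smooth function $\log\lambda$ with $a_1-\nabla\log\lambda$ parallel to $\nabla\pi$. Since $g_y=a_1+R_ya_2$, we obtain (3.2), with $\sigma(p,\cdot)$ nonconstant for each $p$.

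In both cases write $\beta=\lambda u$. Since $\operatorname{curl}(\lambda u)=\lambda\operatorname{curl}u+\nabla\lambda\wedge u$, equations (2.5) and (3.2) give

$$\mathsf A[g+\lambda u]=\lambda\,(\operatorname{curl}u+\sigma\,u\wedge\nabla\pi). \tag{A.2}$$

If $\sigma=0$, this vanishes exactly when $u$ is a gradient. If $\sigma(p,\cdot)$ is nonconstant, it vanishes for all $y$ exactly when $u$ is a gradient parallel to $\nabla\pi$. On $B$, such a field is the gradient of a function of $\pi$. □

### A.2 Proof of Theorem 4.1

**The regression estimators.** Let $k$ be $k_1$ or $k_2$. In each case $nk^{\bar d}$ grows at least like a positive power of $n$.

On each cell, rescale the coordinates to the unit cube. Form the Gram matrix of the monomials over the observations in that cell, and divide it by $nk^{\bar d}$. By [A1], its expectation has eigenvalues in $[c,C]$. Apply Bernstein's inequality to each entry and take a union bound. All these matrices then have eigenvalues in $[c/2,2C]$ on an event $\Omega$ that depends only on the regressors, and

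$$\Pr(\Omega^c)\le Ck^{-\bar d}\exp(-cnk^{\bar d})\le C/n .$$

On $\Omega$, each cell contains at most $Cnk^{\bar d}$ observations. The fitted value at any point is a linear combination of the $Q_i$ in its cell. The weights are bounded by $C/(nk^{\bar d})$ and reproduce polynomials of degree less than $s$. Write $E_*$ and $\operatorname{Var}_*$ for moments given the regressors. Taylor's formula yields

$$\|E_*\widehat m-m\|_\infty\le Ck^s. \tag{A.3}$$

For a vector measure $\nu$ on $\mathcal D$, with total variation measure $|\nu|$, put

$$V_k(\nu)=k^{-(d+1)}\sum_{\mathcal C}|\nu|(\mathcal C)^2,$$

where the sum is over the cells of $\mathcal D$. If $(P_i,Y_i)\in\mathcal C$, the coefficient of $Q_i$ in $\int\widehat m\cdot d\nu$ has norm at most $C|\nu|(\mathcal C)k^q/(nk^{\bar d})$. There are at most $Cnk^{d+1}$ such observations. Hence

$$\operatorname{Var}_*\Big(\int\widehat m\cdot d\nu\Big)\le CV_k(\nu)/n. \tag{A.4}$$

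The Cauchy–Schwarz inequality gives

$$V_k(\ell\,dp\,dy)\le C\|\ell\|_2^2,\qquad V_k(\nu[G,\varphi])\le C\|G\|_2^2/k. \tag{A.5}$$

For the second bound, note that the cells above a given price cell $\mathcal C'$ contribute at most $(\int_{\mathcal C'}|G|)^2\le Ck^d\int_{\mathcal C'}|G|^2$ to the sum.

Finally, on $\Omega$ each centered regression coefficient is conditionally sub-Gaussian with variance proxy $C/(nk^{\bar d})$. A union bound and (A.3) show that, with probability at least $1-C/n$,

$$\|\widehat m_1-m\|_\infty\le C\Big(k_1^s+\sqrt{\log n/(nk_1^{\bar d})}\Big)\le Ck_1^s. \tag{A.6}$$

**The preliminary fit.** Suppose that (A.6) holds. Put $\tilde m=\tilde g+\tilde b$ and $\delta=g-\tilde g$. Since $(g,\bar b)$ is an admissible pair, $\|\tilde m-m\|_\infty\le Ck_1^s$.

The first derivatives of a function $u$ on $\mathcal D$ are bounded by $C\|u\|_\infty^{1-1/s}\|u\|_{C^s}^{1/s}$, by the standard interpolation inequality. Those of $\tilde m-m$ are therefore at most $C\eta$, where $\eta=k_1^{s-1}$.

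Formula (3.1) maps $m$ to $g$ and $\tilde m$ to $\tilde g$. It involves only values and first derivatives, and both $J_m$ and $J_{\tilde m}$ are at least $I/M$. Also $\delta_y=m_y-\tilde m_y$. Thus

$$\|\delta\|_\infty+\|\delta_y\|_\infty\le C\eta. \tag{A.7}$$

By [A4] and [A5],

$$\eta^2\le Ch^{s+1},\qquad k_2^s\log n\le Ch^{s+1},\qquad h^2\log n\le Ck_2,\qquad (nh^d)^{-1/2}=h^{s+1}. \tag{A.8}$$

From now on we condition on a first half-sample satisfying (A.6), and on second-half regressors in $\Omega$. We write $E_*$ for this conditional expectation. Truncation cannot increase the errors, and it ensures that the excluded events contribute $O(1/n)$ to each risk.

**The correction.** For a continuously differentiable $u:\mathcal D\to\mathbb R^d$, define

$$\mathcal Lu=\operatorname{curl}u+u\wedge\tilde g_y+\tilde g\wedge u_y,\qquad \mathcal Bu=\tilde J^{-1}\int(\mathcal Lu)\,\tilde\kappa\,\rho\,dy .$$

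By (A.1) applied to $\tilde g$, we have $\mathcal B\bar b=\bar b$. Both $g$ and $\tilde g$ are symmetric, so

$$0=\mathsf A[g]-\mathsf A[\tilde g]=\mathcal L\delta+\delta\wedge\delta_y .$$

By (A.7), $\|\mathcal B\delta\|_\infty\le C\eta^2$.

The definition of $\Lambda$ gives

$$\int G\cdot\mathcal Bu\,dp=\sum_{i,j}\iint\Lambda_{ij}\big(\partial_iu_j+u_i\,\partial_y\tilde g_j+\tilde g_i\,\partial_yu_j\big)\,dp\,dy=\iint u\cdot\ell_G\,dp\,dy .$$

For the second equality, integrate the first and third terms by parts and use $\Lambda_{ji}=-\Lambda_{ij}$. There is no boundary term, because $G$ vanishes near $\partial\mathcal P$ and $\rho$ vanishes on $\partial\mathcal Y$.

Apply this identity to $u=m-\tilde g=\delta+\bar b$. With $m$ in place of $\widehat m_2$, the right side of (3.4) equals

$$\int\delta\cdot d\nu+\int G\cdot\bar b\,dp-\int G\cdot(\mathcal B\delta+\bar b)\,dp=\int\delta\cdot d\nu+O(\eta^2\|G\|_1).$$

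The second derivatives of $\tilde g$ are bounded and $\tilde J\ge I/M$, so $|\ell_G|\le C(|G|+|\nabla G|)$. Apply (A.3)–(A.5) to the measure $\nu-\ell_G\,dp\,dy$, and use $\|G\|_1\le|\nu|(\mathcal D)$. We obtain

$$E_*\Big|\widehat L(\nu)-\int\delta\cdot d\nu\Big|\le C\Big\{(\eta^2+k_2^s)|\nu|(\mathcal D)+k_2^s\|\nabla G\|_1+\frac{V_{k_2}(\nu)^{1/2}+\|G\|_2+\|\nabla G\|_2}{\sqrt n}\Big\}. \tag{A.9}$$

**Demand.** For $G=K_h(\cdot-p^0)\iota_i$,

$$\|G\|_1\le C,\qquad\|\nabla G\|_1\le C/h,\qquad\|G\|_2^2\le Ch^{-d},\qquad\|\nabla G\|_2^2\le Ch^{-d-2}.$$

By (A.5) and (A.8), the bound (A.9) is $O(h^s)$. Since $\|\delta\|_{C^s}\le2M$, we also have $\int K_h(p-p^0)\delta_i(p,y)\,dp=\delta_i(p^0,y)+O(h^s)$, uniformly in $y$. This proves the bound for $\widehat g$.

**Surplus.** Gronwall's inequality along segments from $p^1$ gives $\|e-\tilde e\|_\infty\le C\eta$. Repeated differentiation of (2.4) bounds $e$ and $\tilde e$ in $C^{s+1}$. Consequently $\tilde\mu$ is bounded in $C^s$.

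Put $\psi=\tilde\mu(e-\tilde e)$. Then $\psi(p^1)=0$ and $\psi(p^0)=e(p^0)-\tilde e(p^0)$. Moreover,

$$\nabla\psi=\tilde\mu\{g(p,e)-\tilde g(p,\tilde e)-\tilde g_y(p,\tilde e)(e-\tilde e)\}=\tilde\mu\,\delta(p,\tilde e)+O(\eta^2). \tag{A.10}$$

Indeed, the remainder inside the braces is $\delta_y(p,\tilde e)(e-\tilde e)+O(|e-\tilde e|^2)$.

For $j\in\{0,1\}$, let $T_1$ and $T_2$ be the Taylor polynomials at $p^j$ of $\tilde\mu$ and $e-\tilde e$, of the largest degrees less than $s$ and $s+1$ respectively. Within distance $h$ of $p^j$,

$$\psi-T_1T_2=(\tilde\mu-T_1)(e-\tilde e)+T_1(e-\tilde e-T_2)=O(h^s\eta+h^{s+1})=O(h^{s+1}),$$

since $\eta\le Ch$ by (A.8). The kernel reproduces $T_1T_2$, so $\int\psi K_h(\cdot-p^j)\,dp=\psi(p^j)+O(h^{s+1})$. The field $F$ has compact support inside $\mathcal P$. Integration by parts and (3.6) then give

$$\int F\cdot\nabla\psi\,dp=e(p^0)-\tilde e(p^0)+O(h^{s+1}). \tag{A.11}$$

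Only $t\ge\max(h,|p|)$ contributes to $H(p)$. Hence $|H(p)|\le C(|p|+h)^{1-d}$ and $|\nabla H(p)|\le C(|p|+h)^{-d}$. Since $d\ge2$, both $G=F$ and $G=\tilde\mu F$ satisfy

$$\|G\|_1\le C,\qquad\|\nabla G\|_1\le C\log n,\qquad\|G\|_2^2\le Ch^{2-d}\log n,\qquad\|\nabla G\|_2^2\le Ch^{-d}.$$

Combining (A.10), (A.11) and (A.8) yields

$$S=y^1-\tilde e(p^0)-\int\delta\cdot d\nu[\tilde\mu F,\tilde e]+O(h^{s+1}).$$

For this measure, the bound (A.9) is at most

$$C\Big\{\eta^2+k_2^s\log n+\Big(\frac{h^{2-d}\log n}{nk_2}\Big)^{1/2}+(nh^d)^{-1/2}\Big\}\le Ch^{s+1}.$$

This proves the bound for $\widehat S$.

**Average surplus.** The conditions now give $\eta^2+k_2^s\le Cn^{-1/2}$. Inequality (A.9) remains valid because $\gamma<1/\bar d$. As in (A.10),

$$\partial_t(z_t-\tilde z_t)=v\cdot\tilde g_y(p+tv,\tilde z_t)\,(z_t-\tilde z_t)+v\cdot\delta(p+tv,\tilde z_t)+O(\eta^2).$$

The homogeneous equation is solved by

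$$D_t=\partial_y\tilde z_t=\exp\int_0^tv\cdot\tilde g_y(p+t'v,\tilde z_{t'})\,dt'.$$

Variation of constants gives

$$\bar S=\iint(y-\tilde z_1)\,\omega\,dp\,dy-\int\delta\cdot d\bar\nu+O(\eta^2).$$

The function $D_t$ is bounded away from zero and infinity, and has bounded continuous first derivatives. The map $\Phi_t(p,y)=(p+tv,\tilde z_t(p,y))$ is a diffeomorphism of $\mathcal O$ onto its image, with Jacobian determinant $D_t$. Both it and its inverse have bounded first derivatives. Thus $\bar\nu$ has the density

$$v\int_0^1\big(\omega D_1D_t^{-2}\big)\circ\Phi_t^{-1}\,dt,$$

where each integrand is extended by zero. This density has compact support inside $\mathcal D$, and it and its first derivatives are bounded and continuous. The same holds for its price marginal. By (A.5), the bound (A.9) is $O(n^{-1/2})$. □

### A.3 Proof of Theorem 4.2

**A two-point construction.** Consider demands $g_0$ and $g_1=g_0+\Delta(p,y)+\beta(p)$, and put $\beta^W(w)=E(\beta(P)|W=w)$. Let $\epsilon\sim N(0,\varsigma^2I)$ be independent of $(P,Y,X,W)$, with $\varsigma>0$ small and fixed. Define two distributions by

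$$(g,U)=(g_0,\epsilon)\qquad\text{and}\qquad(g,U)=\big(g_1,\ \epsilon-\beta(P)+\beta^W(W)\big).$$

Since $(P,W)$ is independent of $(Y,X)$, both satisfy $E(U|W,Y,X)=0$. The first satisfies (2.1) with $b=0$. The second satisfies it with

$$b(p)=-\beta(p)+E\{\beta^W(W)f(p|W)\}/f_P(p),$$

where $f_P(p)=Ef(p|W)$ is in $C^s$ and bounded away from zero. Hence $\|b\|_{C^s}\le C\|\beta\|_{C^s}$ and $|U-b(P)|\le|\epsilon|+2\|\beta\|_\infty$. Both distributions satisfy [A1] and [A6] when $\varsigma$ and $\|\beta\|_{C^s}$ are small enough.

Given the design, $Q$ is Gaussian under both distributions. The Kullback–Leibler divergence between the two samples is

$$\mathrm{KL}=\frac{n}{2\varsigma^2}E\big|\Delta(P,Y)+\beta^W(W)\big|^2. \tag{A.12}$$

If a parameter takes the values $\theta_0$ and $\theta_1$, the two-point bound (Tsybakov (2009), Theorem 2.2) shows that every estimator $T$ satisfies

$$\max_{j=0,1}E_j|T-\theta_j|\ge\tfrac18|\theta_1-\theta_0|\exp(-\mathrm{KL}). \tag{A.13}$$

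**The perturbation.** Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=\partial_1\chi(0)=1$. With $h=n^{-1/(2s+d+2)}$ and a small fixed $\varepsilon>0$, put

$$\phi(p)=\varepsilon h^{s+1}\chi\Big(\frac{p-p^0}{h}\Big),\qquad g_1(p,y)=g_0(p,y-\phi(p))+\nabla\phi(p).$$

The Slutsky matrix of $g_1$ at $(p,y)$ is that of $g_0$ at $(p,y-\phi(p))$ plus $\nabla^2\phi(p)$. Thus $g_1$ is symmetric. In the notation above,

$$\beta=\nabla\phi,\qquad \Delta=-\phi\int_0^1\partial_yg_0(p,y-t\phi)\,dt .$$

Since $\|\phi\|_{C^{s+1}}\le C\varepsilon$, we have $\|\beta\|_{C^s}+\|\Delta\|_{C^s}\le C\varepsilon$. Hence $g_1\in\mathcal G$ for small $\varepsilon$ and large $n$. Also $g_1\to g_0$ in $C^1$.

For large $n$, the support of $\phi$ is interior and excludes $p^1$. Integration by parts gives

$$|\beta^W(w)|=\Big|\int\phi(p)\,\nabla f(p|w)\,dp\Big|\le C\|\phi\|_2 .$$

Since $|\Delta|\le C|\phi|$, (A.12) yields $\mathrm{KL}\le Cn\|\phi\|_2^2\le Cnh^{2s+2+d}=C$.

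If $e_0$ solves (2.4) for $g_0$, then $e_0+\phi$ solves it for $g_1$. The two surpluses therefore differ by exactly $\varepsilon h^{s+1}$. The two demands at $(p^0,y)$ differ by at least $\varepsilon h^s-C\varepsilon h^{s+1}$. Inequality (A.13) completes the proof. □

### A.4 Proof of Theorem 4.3

Apply Sard's theorem to the restriction of $\pi$ to the relative interior of each face of $\mathcal P$, of every dimension, counting vertices as critical points. The resulting critical values, together with $\pi(p^1)$, form a null set. Since $\nabla\pi\ne0$, the value $\pi_0=\pi(p^0)$ lies outside this set for almost every $p^0$. Fix such a $p^0$.

At each point of $\mathcal P\cap\{\pi=\pi_0\}$, some coordinate $p_j$ is not at an endpoint of its range and has $\partial_j\pi\ne0$. Near that point, the field $\iota_j/\partial_j\pi$ is tangent to $\partial\mathcal P$. A partition of unity gives a smooth field $Z$, tangent to $\partial\mathcal P$, with $Z\cdot\nabla\pi=1$ near $\{\pi=\pi_0\}$.

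Fix an integer $N\ge1$. Choose a smooth $\zeta$ supported in $(-1,1)$, with $\zeta^{(N)}(0)=\zeta^{(N+1)}(0)=1$. For small $h$ and any smooth scalar function $u$, the divergence theorem gives

$$\int_{\mathcal P}\zeta^{(j+1)}\Big(\frac{\pi-\pi_0}{h}\Big)u\,dp=-h\int_{\mathcal P}\zeta^{(j)}\Big(\frac{\pi-\pi_0}{h}\Big)\operatorname{div}(uZ)\,dp. \tag{A.14}$$

Constants may now depend on $N$. Put

$$h=n^{-1/(2s+2N)},\qquad\phi=\varepsilon h^{s+1}\zeta^{(N)}\Big(\frac{\pi-\pi_0}{h}\Big),\qquad\beta=\lambda\nabla\phi,\qquad g_1=g_0+\beta .$$

By (A.2), $g_1$ is symmetric. Since $\|\beta\|_{C^s}\le C\varepsilon$, we have $g_1\in\mathcal H_0$ for a small fixed $\varepsilon$. Apply (A.14) $N$ times, starting from $u=\lambda f(\cdot|w)\partial_i\pi$. This gives $\sup_w|\beta^W(w)|\le Ch^{s+N}$. The construction of Section A.3, with $\Delta=0$, therefore has $\mathrm{KL}\le C$.

The demands at $p^0$ differ by $|\beta(p^0)|\ge ch^s$. For the surpluses, let $e_j$ solve (2.4) for $g_j$, and put $\psi=e_1-e_0-\lambda\phi$. For large $n$ we have $\psi(p^1)=0$, because $\pi(p^1)\ne\pi_0$. Moreover,

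$$|\nabla\psi|=|g_0(p,e_1)-g_0(p,e_0)-\phi\nabla\lambda|\le C(|\psi|+|\phi|).$$

The set $\{\pi=\pi_0\}$ is Lebesgue null. By Fubini's theorem, some path of two segments from $p^1$ to $p^0$ in $\mathcal P$ meets it in a set of length zero. By dominated convergence, the integral of $|\phi|$ along this path is $o(h^{s+1})$. Gronwall's inequality gives $\psi(p^0)=o(h^{s+1})$. The surpluses thus differ by $\{\varepsilon\lambda(p^0)+o(1)\}h^{s+1}$.

By (A.13), both minimax risks are at least $c\,n^{-(s+1)/(2s+2N)}$ for large $n$. Since $N$ is arbitrary, the theorem follows. □
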